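# A Square-Root Law for State-Augmented Resource Management with Lipschitz Policies and Noisy Dual Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-augmented algorithms feed the dual variables of a constrained resource management problem to a learned policy and update them online. Existing guarantees add a term proportional to the dual step size $\eta$ to a term proportional to the approximation error $\epsilon$. We show that the two terms cannot be reduced independently. We consider strictly feasible problems that are linear in the ergodic averages, with constraints observed through noise whose density has Gaussian upper and lower bounds. Suppose that the optimum requires time sharing and that finitely many decisions maximize the Lagrangian at a dual optimum. Then, for any number of constraints, any step size, and any policy that is $L$-Lipschitz in the dual variables, the primal and dual optimality gaps sum to $\Omega(L^{-1/2})$. This order is attained at $\eta=L^{-1/2}$ by exactly maximizing the standard training objective over all $L$-Lipschitz policies, for a class of fixed, fully supported training distributions. We also construct a problem with no duality gap on which the trained policy has error $\epsilon=\Theta(1/L)$ but loses $\Theta(\min\{1,\eta+\epsilon/\eta\})$ in utility. No step size brings this loss below order $\sqrt\epsilon$.

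## I. Introduction

Radio resource management (RRM) often amounts to maximizing a network utility under constraints on long-term averages. When interference is strong, the optimum requires users to take turns. Dual descent produces such time sharing automatically, provided that a Lagrangian is maximized at every iteration [5], [6].

NaderiAlizadeh, Eisen, and Ribeiro [1], building on [2], move this maximization offline. They train one policy, with the dual variables as inputs, to maximize the Lagrangian on average over a distribution of multipliers. Their Theorem 2 bounds the utility loss by $O(\eta)+O(\epsilon)$, where $\epsilon$ is the mean distance between the policy and the Lagrangian maximizer. Its proof treats the multipliers met during execution as samples from the training distribution. Uslu *et al.* [3] sample from dual trajectories instead and state a bound of the same additive form. Garcia Camargo *et al.* [4] apply the method to link scheduling, with guarantees for the exact dual descent that it imitates. These are all upper bounds, and they suggest taking $\eta$ and $\epsilon$ as small as possible.

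In this paper, we determine how far such guarantees can be improved for Lipschitz policies. The obstacle is that the Lagrangian maximizer jumps wherever two allocations tie. An $L$-Lipschitz policy must bridge each jump with a layer of poor decisions, of width at least of order $1/L$. A fixed training density hardly sees this layer. Dual descent, however, keeps the multipliers within about $\eta$ of the tie, so they spend a fraction of about $1/(\eta L)$ of the time inside it.

Under the noise model of Section II, we prove three results.

- If time sharing among finitely many maximizers is needed, every $L$-Lipschitz policy with a finite dual gap $\delta$ has primal gap $\Omega(\min\{1,1/(L\delta)\})$. This holds for any architecture and training method.
- The exact maximizer of the training objective over all $L$-Lipschitz policies is feasible, and both its gaps are $O(\eta+1/(\eta L))$, if $\eta\le1$ and $\eta L$ is large enough. The training distribution must be regular, but it need not match the execution distribution.
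- On an explicit problem, the last bound is tight for the utility alone, even against the static benchmark of [1].

Several ingredients have precedents. Attraction to switching surfaces is classical in sliding-mode control [7], and concentration of multipliers near a dual optimum is studied in [8]. Mismatch between training and execution distributions is familiar from imitation learning [9]. Scheduling with switchover delays [10] trades switching frequency against backlog, but there the cost of a switch is part of the model. Here switching is free, and the cost comes from continuity and noise. The square-root law of Berry and Gallager [11] is caused by curvature, and we adapt its argument for the term $\eta$ in our example. We also use standard drift inequalities [5], [6], Gaussian chaining [12], and a local comparison argument from the theory of phase transitions [13].

Section II formulates the problem, and Section III gives the lower bound. Section IV analyzes the trained policy. Section V applies the results to power control, and Section VI concludes.

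## II. Problem Formulation

Let $\mathbf p\in[0,1]^a$ be the vector of RRM decisions in one dual iteration. It yields a mean utility $u(\mathbf p)\in\mathbb R$ and a mean constraint slack $\mathbf s(\mathbf p)\in\mathbb R^c$. The goal is to maximize the time average of $u$ while keeping that of $\mathbf s$ nonnegative.

This is the problem of [1] with a linear utility and linear constraints, as in its power control application. As in [3], [4], the policy acts on a fixed network configuration. An observed i.i.d. state with finitely many values is also covered, by listing one decision per state in $\mathbf p$. We call a probability distribution on decisions a *mixture*.

**Assumption 1.** The functions $u$ and $\mathbf s$ are continuous, and some mixture has mean slack at least $G'\mathbf 1$, where $G'>0$.

Define the Lagrangian and the dual function by
$$\mathcal L(\mathbf p,\boldsymbol\mu)=u(\mathbf p)+\boldsymbol\mu^T\mathbf s(\mathbf p),\qquad d(\boldsymbol\mu)=\max_{\mathbf p}\mathcal L(\mathbf p,\boldsymbol\mu).$$
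Assumption 1 gives
$$d(\boldsymbol\mu)\ge\min u+G'\|\boldsymbol\mu\|_1,\qquad \boldsymbol\mu\in\mathbb R^c_+.\tag{1}$$
Hence $d$ has a minimizer $\boldsymbol\mu^\star\ge\mathbf0$, which we fix. By convex duality, $D^\star=d(\boldsymbol\mu^\star)$ is the largest mean utility of a mixture with nonnegative mean slack. Let $P^\star\le D^\star$ be the largest utility of a single feasible decision, with $P^\star=-\infty$ if there is none.

A *state-augmented policy* is a map $\boldsymbol\pi:\mathbb R^c_+\to[0,1]^a$. For $L\ge1$, let $\Pi_L$ be the set of policies satisfying
$$\|\boldsymbol\pi(\boldsymbol\mu)-\boldsymbol\pi(\boldsymbol\mu')\|_\infty\le L\|\boldsymbol\mu-\boldsymbol\mu'\|_\infty.$$
Execution follows [1, Algorithm 2]:
$$\boldsymbol\mu_0=\mathbf0,\qquad\mathbf p_k=\boldsymbol\pi(\boldsymbol\mu_k),\qquad\boldsymbol\mu_{k+1}=[\boldsymbol\mu_k-\eta\hat{\mathbf s}_k]_+,\tag{2}$$
where $\hat{\mathbf s}_k$ is the slack observed in iteration $k$.

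**Assumption 2.** Given the past, $\hat{\mathbf s}_k$ has mean $\mathbf s(\mathbf p_k)$ and a density $q(\cdot\mid\mathbf p_k)$. For some $A\ge1$ and all $\mathbf x,\mathbf p$,
$$A^{-1}e^{-A\|\mathbf x\|_2^2}\le q(\mathbf x\mid\mathbf p)\le Ae^{-\|\mathbf x\|_2^2/A}.$$

For example, this holds when bounded rates under i.i.d. fading are measured with independent Gaussian errors of any positive variance.

For random variables $X_k$, write $\langle X_k\rangle=\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb EX_k$. The *primal gap* and the *dual gap* are
$$\Delta=\langle D^\star-u(\mathbf p_k)\rangle,\qquad\delta=\langle d(\boldsymbol\mu_k)-D^\star\rangle.$$
A run is *feasible* if $\liminf_K\frac1K\sum_{k<K}\hat{\mathbf s}_k\ge\mathbf0$ almost surely. Lemma 1 in Appendix A shows that $\delta<\infty$ implies feasibility and $\Delta\ge0$. It also shows that exact Lagrangian maximization gives $\Delta+\delta=O(\eta)$.

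Throughout, $C$ and $\kappa$ are positive constants that may change from line to line. They may depend on the problem (including $c$), on $A$, and on the training distribution. They never depend on $\eta$, $L$, or the policy.

## III. A Lower Bound for All Lipschitz Policies

We first specify the problems on which policy switching is needed.

**Definition 1.** A problem *requires time sharing* if $P^\star<D^\star$ and the set $\mathcal M$ of maximizers of $\mathcal L(\cdot,\boldsymbol\mu^\star)$ is finite.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that the problem requires time sharing. For every $L\ge1$, $\boldsymbol\pi\in\Pi_L$, and $\eta>0$ with $\delta<\infty$,*
$$\Delta\ge\kappa\min\left\{1,\frac1{L\delta}\right\}.\tag{3}$$
*Consequently, every policy in $\Pi_L$ satisfies $\Delta+\delta\ge\kappa L^{-1/2}$ at every step size.*

*Proof.* See Appendix B. ∎

A small dual gap confines the multipliers, and this forces a switch about every $\delta/\eta$ iterations. The main step of the proof shows that a switch costs at least a constant times $1/(\eta L)$ in expectation. This remains true when one dual step is long enough to jump over the whole transition layer, and it holds whatever the shape of that layer.

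**Remark 1.** If the policy observes a nonatomic fading state and can respond to it arbitrarily, the duality gap vanishes [14]. Theorem 1 does not cover that case. It concerns problems in which the switching must come from the dual variables.

## IV. Performance of the Trained Policy

We now show that the training objective of [1] attains this limit.

**Definition 2.** A training distribution $p_{\boldsymbol\mu}$ is *admissible* if its coordinates are i.i.d. with finite mean, and their law consists of an atom $w_0>0$ at zero and a positive density $w$ on $(0,\infty)$ with $\log w$ Lipschitz. A *trained policy* is any
$$\boldsymbol\pi^\star\in\arg\max_{\boldsymbol\pi\in\Pi_L}\mathbb E_{\boldsymbol\mu\sim p_{\boldsymbol\mu}}\big[\mathcal L(\boldsymbol\pi(\boldsymbol\mu),\boldsymbol\mu)\big].\tag{4}$$

A maximizer exists by the Arzelà–Ascoli theorem and dominated convergence. The atom and the unbounded support reflect the fact that executed multipliers can be exactly zero or arbitrarily large.

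**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $p_{\boldsymbol\mu}$ is admissible. There is a constant $C$ such that, whenever $C/L\le\eta\le1$, every trained policy generates a feasible run with*
$$\Delta+\delta\le C\left(\eta+\frac1{\eta L}\right).\tag{5}$$

*Proof.* See Appendix C. ∎

A direct change of measure from training to execution would cost a factor of order $\eta^{-c}$. We avoid it by showing that a maximizer of (4) cannot concentrate its errors in any cube of side $\eta$. The exponents in (5) are therefore independent of $c$.

**Corollary 1.** *Under the hypotheses of Theorems 1 and 2, as $L\to\infty$,*
$$\inf_{\boldsymbol\pi\in\Pi_L,\ \eta>0}(\Delta+\delta)=\Theta(L^{-1/2}),$$
*and every trained policy attains this order at $\eta=L^{-1/2}$. Moreover, for large $L$ and $L^{-1/2}\le\eta\le1$, every trained policy has $\Delta\ge\kappa/(\eta L)$.*

*Proof.* For these step sizes, (5) gives $\delta\le\Delta+\delta\le C\eta$. Combine this with Theorem 1. ∎

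Corollary 1 leaves open whether some step size makes the primal gap alone as small as the approximation error. It also uses the benchmark $D^\star$, whereas [1] uses $P^\star$. The next result settles both points in the worst case. Let
$$\epsilon=\mathbb E_{\boldsymbol\mu\sim p_{\boldsymbol\mu}}\|\boldsymbol\pi^\star(\boldsymbol\mu)-\mathbf p^\dagger(\boldsymbol\mu)\|_\infty,$$
where $\mathbf p^\dagger(\boldsymbol\mu)$ is the Lagrangian maximizer, which is almost surely unique in our example.

**Theorem 3.** *For every $c\ge2$, there is a problem with $c$ constraints that satisfies Assumptions 1 and 2, has Lipschitz $u$ and $\mathbf s$, has a strictly feasible decision, and has $P^\star=D^\star$, for which the following holds. Let $p_{\boldsymbol\mu}$ be admissible with $w$ equal to a constant $\bar w$ on $(0,1]$, and let $L\ge2$. Then the trained policy is unique, its error is $\epsilon=\bar w/(16L)$, and for every $\eta>0$,*
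$$\kappa\min\left\{1,\eta+\frac\epsilon\eta\right\}\le\langle P^\star-u(\mathbf p_k)\rangle\le C\min\left\{1,\eta+\frac\epsilon\eta\right\}.\tag{6}$$
*In particular, the smallest loss over all step sizes is $\Theta(\sqrt\epsilon)$.*

*Proof.* See Appendix D. ∎

**Remark 2.** Definition 1 of [1] asks a class to approximate every function, which $\Pi_L$ does not do. The proof of [1, Theorem 2], however, uses only the error of the trained policy relative to the Lagrangian maximizer, which is our $\epsilon$. Theorem 3 shows that a bound $O(\eta)+O(\epsilon)$ does not follow from this error. The assumption made in that proof, that executed multipliers follow $p_{\boldsymbol\mu}$, cannot be removed.

### A. Practical Considerations

Reducing $\eta$ for a fixed network can increase its long-run loss, in addition to lengthening the transient. By (6), the step size should be large compared with the width of the policy's transitions. This is consistent with the experiments in [1], which train on multipliers in $[0,1]$ and execute with $\eta=20$.

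Corollary 1 also bears on the question, raised in [1, Remark 2], of the best training distribution. On problems that require time sharing, no choice improves the order of $\Delta+\delta$ within $\Pi_L$, including sampling from dual trajectories. Such sampling may still improve constants or help a network of limited size.

## V. Application to Power Control

Consider $m\ge2$ transmitter–receiver pairs with equal direct and cross gains. With normalized powers $\mathbf p\in[0,1]^m$ and noise power $N$, the rates are
$$f_i(\mathbf p)=\log_2\left(1+\frac{p_i}{N+\sum_{j\ne i}p_j}\right).$$
Take $u=\sum_if_i$ and $s_i=f_i-f_{\min}$, measured with independent Gaussian errors. Let $R=\log_2(1+1/N)$, and suppose that
$$R>2,\qquad\log_2\frac m{m-1}\le f_{\min}<\frac Rm.$$

To verify Definition 1, put $x_i=p_i/(N+\sum_jp_j)$. Then $u=-\sum_i\log_2(1-x_i)$ is strictly convex in $\mathbf x$. The map $\mathbf p\mapsto\mathbf x$ is injective and sends segments to segments, so $u$ is maximized only at binary power vectors. With $n\ge2$ active users, $u<n\log_2\frac n{n-1}\le2$. The maximizers are therefore the $m$ single-user allocations, and
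$$d(\boldsymbol\mu)=R+R\|\boldsymbol\mu\|_\infty-f_{\min}\|\boldsymbol\mu\|_1.$$
Thus $\boldsymbol\mu^\star=\mathbf0$ and $D^\star=R$, and equal time sharing is strictly feasible. No single allocation is feasible, because its weakest user has $x_i<1/m$.

The vector $\boldsymbol\mu_k/\eta$ is the backlog of unmet rate requirements. Let $Q=\langle\|\boldsymbol\mu_k\|_\infty/\eta\rangle$, so that $\delta\le R\eta Q$. By Theorem 1, every $L$-Lipschitz policy with finite $Q$, including any such graph neural network, loses sum-rate at least
$$\kappa\min\left\{1,\frac1{\eta LQ}\right\}.$$
In contrast, the discontinuous rule that serves the largest multiplier loses nothing and has $Q=O(1)$.

The training objective understates this loss. Let $\tilde{\boldsymbol\mu}=\boldsymbol\mu+(2/L)\mathbf e_1$, and let $\pi_i$ be $\frac L2(\tilde\mu_i-\max_{j\ne i}\tilde\mu_j)$ clipped to $[0,1]$. This policy lies in $\Pi_L$. It maximizes the Lagrangian unless $\boldsymbol\mu\ne\mathbf0$ and the two largest multipliers are within $4/L$ of each other. Since an admissible law has bounded density and finite mean, the trained policy comes within $O(1/L)$ of the unrestricted training optimum. Nevertheless, Corollary 1 shows that its sum-rate loss at $\eta=L^{-1/2}$ is $\Theta(L^{-1/2})$.

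## VI. Concluding Remarks

We studied state augmentation with Lipschitz policies and noisy dual updates. On every strictly feasible problem that requires time sharing, the best sum of the primal and dual gaps has order $L^{-1/2}$, and exact training with an admissible distribution attains it. In the worst case, the utility loss of the trained policy scales with the square root of its approximation error.

Our upper bound assumes exact optimization over all of $\Pi_L$, and we do not claim it for finite networks trained by gradient ascent. We have not optimized the dependence of the constants on $c$. Outside the example of Theorem 3, we have also not determined the primal gap alone when $\eta\ll L^{-1/2}$.

## Appendix A: Preliminary Lemmas

Define the nonnegative functions
$$\rho(\boldsymbol\mu)=d(\boldsymbol\mu)-\mathcal L(\boldsymbol\pi(\boldsymbol\mu),\boldsymbol\mu),\qquad\ell(\mathbf p)=D^\star-\mathcal L(\mathbf p,\boldsymbol\mu^\star).$$
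Let $V<\infty$ bound the conditional mean of $\|\hat{\mathbf s}_k\|_2^2$. For $\boldsymbol\lambda\ge\mathbf0$, expanding $\|\boldsymbol\mu_{k+1}-\boldsymbol\lambda\|_2^2$, using nonexpansiveness of the projection, and telescoping gives
$$\frac1K\sum_{k<K}\mathbb E\big[(\boldsymbol\mu_k-\boldsymbol\lambda)^T\mathbf s(\mathbf p_k)\big]\le\frac{\eta V}2+\frac{\|\boldsymbol\lambda\|_2^2}{2\eta K}.\tag{7}$$
Let $\Delta_K$, $\delta_K$, and $\rho_K$ be the averages over $k<K$ of the expectations of $D^\star-u(\mathbf p_k)$, $d(\boldsymbol\mu_k)-D^\star$, and $\rho(\boldsymbol\mu_k)$, respectively.

**Lemma 1.** *Every measurable policy satisfies*
$$\max\{\Delta_K,\delta_K\}\le\rho_K+\frac{\eta V}2+\frac{\|\boldsymbol\mu^\star\|_2^2}{2\eta K}.\tag{8}$$
*If $\delta<\infty$, then the run is feasible, $\liminf_K\frac1K\sum_{k<K}\mathbb E\,\mathbf s(\mathbf p_k)\ge\mathbf0$, $\liminf_K\Delta_K\ge0$, and $\langle\ell(\mathbf p_k)\rangle\le\Delta$.*

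*Proof.* Since $\mathcal L(\mathbf p_k,\boldsymbol\mu^\star)\le D^\star\le d(\boldsymbol\mu_k)$, we have
$$D^\star-u(\mathbf p_k)\le\rho(\boldsymbol\mu_k)+\boldsymbol\mu_k^T\mathbf s(\mathbf p_k),$$
$$d(\boldsymbol\mu_k)-D^\star\le\rho(\boldsymbol\mu_k)+(\boldsymbol\mu_k-\boldsymbol\mu^\star)^T\mathbf s(\mathbf p_k).$$
Applying (7) with $\boldsymbol\lambda=\mathbf0$ and $\boldsymbol\lambda=\boldsymbol\mu^\star$ proves (8).

If $\delta<\infty$, then (1) gives $\sum_{k<K}\mathbb E\|\boldsymbol\mu_k\|_1=O(K)$. Hence $\sum_{k\ge1}k^{-3/2}\|\boldsymbol\mu_k\|_1$ converges almost surely. By the Borel–Cantelli lemma, $\|\boldsymbol\mu_{k+1}-\boldsymbol\mu_k\|_1\le k^{1/4}$ for all large $k$. Fix $b>0$. If $\|\boldsymbol\mu_K\|_1\ge bK$ for a large $K$, the next $\lceil\sqrt K\rceil$ terms of the series sum to at least $b/2$. This can happen only finitely often.

Thus $\boldsymbol\mu_K/K\to\mathbf0$ almost surely. Its second moments are bounded, so it also converges in mean. Both feasibility claims follow from $\sum_{k<K}\hat{\mathbf s}_k\ge-\boldsymbol\mu_K/\eta$. The last two claims then follow from $D^\star-u=\ell+\boldsymbol\mu^{\star T}\mathbf s$. ∎

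The projection in (2) puts positive mass on the faces of the orthant. To work with densities, replace each zero entry of $\boldsymbol\mu_k$ by an independent uniform variable on $[-\eta,0]$. The result $\mathbf z_k$ is a Markov chain on the convex set $\Omega=[-\eta,\infty)^c$, and $\boldsymbol\mu_k=[\mathbf z_k]_+$.

**Lemma 2.** *For some $B\ge1$ depending only on $A$ and $c$, the transition density of $\mathbf z_k$ satisfies, on $\Omega\times\Omega$,*
$$\frac1{B\eta^c}e^{-B\|\mathbf z'-\mathbf z\|_2^2/\eta^2}\le T(\mathbf z,\mathbf z')\le\frac B{\eta^c}e^{-\|\mathbf z'-\mathbf z\|_2^2/(B\eta^2)}.\tag{9}$$

*Proof.* Rescale so that $\eta=1$. The bounds in Assumption 2 factor over coordinates, with exponents $b=A$ and $b=1/A$. A coordinate with $z_i'>0$ contributes $e^{-b(z_i'-\mu_i)^2}$. A coordinate with $z_i'\le0$ contributes $\int_{\mu_i}^\infty e^{-bx^2}dx$, which lies between $e^{-b(\mu_i+1)^2}$ and $Ce^{-b\mu_i^2}$. Now use
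$$|\mu_i'-\mu_i|\le|z_i'-z_i|\le|\mu_i'-\mu_i|+1$$
together with $(x+1)^2\le2x^2+2$. ∎

## Appendix B: Proof of Theorem 1

### A. The Cost of a Switch

**Lemma 3.** *If $\varphi:\mathbb R^c_+\to[0,1]$ is $L'$-Lipschitz, then*
$$\big\langle|\varphi(\boldsymbol\mu_{k+1})-\varphi(\boldsymbol\mu_k)|\big\rangle\le C\eta L'\,\big\langle\mathbb 1\{0<\varphi(\boldsymbol\mu_k)<1\}\big\rangle.$$

*Proof.* Extend $\varphi$ to $\Omega$ by $\varphi(\mathbf z)=\varphi([\mathbf z]_+)$, and let $\mathcal T=\{\mathbf z\in\Omega:0<\varphi(\mathbf z)<1\}$. Along any segment in $\Omega$, the derivative of $\varphi$ vanishes almost everywhere outside $\mathcal T$. Hence
$$|\varphi(\mathbf z_{k+1})-\varphi(\mathbf z_k)|\le L'\|\mathbf z_{k+1}-\mathbf z_k\|_2\int_0^1\mathbb 1_{\mathcal T}\big(\mathbf z_k+t(\mathbf z_{k+1}-\mathbf z_k)\big)\,dt.$$

Condition on $\mathbf z_{k-1}=\mathbf z$, and write $\mathbf z_k=\mathbf z+\eta\mathbf x$ and $\mathbf z_{k+1}=\mathbf z_k+\eta\mathbf y$. By (9), the conditional mean of the right side is at most
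$$B^2\eta L'\int_0^1\!\!\iint\|\mathbf y\|_2\,e^{-(\|\mathbf x\|_2^2+\|\mathbf y\|_2^2)/B}\,\mathbb 1_{\mathcal T}\big(\mathbf z+\eta(\mathbf x+t\mathbf y)\big)\,d\mathbf x\,d\mathbf y\,dt.$$
Substitute $\mathbf v=\mathbf x+t\mathbf y$, and use $\|\mathbf x\|_2^2+\|\mathbf y\|_2^2\ge\|\mathbf v\|_2^2/4+\|\mathbf y\|_2^2/2$. Integrating out $\mathbf y$ and $t$ gives the bound
$$C\eta L'\int e^{-\|\mathbf v\|_2^2/(4B)}\,\mathbb 1_{\mathcal T}(\mathbf z+\eta\mathbf v)\,d\mathbf v.\tag{10}$$

Next, let $J=\lceil8B^2\rceil$, and consider the $J$-step density from $\mathbf z$ to a point $\mathbf z+\eta\mathbf v\in\Omega$. Restrict the $j$th intermediate point to the cube $\mathbf z+\eta(j/J)\mathbf v+[0,\eta]^c$, which lies in $\Omega$. Every step then has length at most $\eta(\|\mathbf v\|_2/J+\sqrt c)$. By (9), the density is at least
$$B^{-J}e^{-2BJc}\,\eta^{-c}e^{-2B\|\mathbf v\|_2^2/J}\ge\kappa\,\eta^{-c}e^{-\|\mathbf v\|_2^2/(4B)}.$$
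Therefore (10) is at most $C\eta L'\Pr[\mathbf z_{k-1+J}\in\mathcal T\mid\mathbf z_{k-1}=\mathbf z]$. Taking expectations and averaging over $k$ completes the proof. ∎

### B. Consequences of a Small Dual Gap

Write $\mathcal M=\{\mathbf p^j\}$, $\mathbf s^j=\mathbf s(\mathbf p^j)$, and $y_j(\boldsymbol\mu)=(\boldsymbol\mu-\boldsymbol\mu^\star)^T\mathbf s^j$. By complementary slackness, every optimal mixture is supported on $\mathcal M$, and its mean slack $\bar{\mathbf s}\ge\mathbf0$ satisfies $\boldsymbol\mu^{\star T}\bar{\mathbf s}=0$.

Let $\mathcal J$ be the set of indices $j$ such that $\mathbf s^j$ has a negative entry and $\mathbf p^j$ has positive weight in some optimal mixture. Every optimal mixture puts weight on $\mathcal J$, since otherwise its utility would be at most $P^\star<D^\star$.

Fix $j\in\mathcal J$ and an optimal mixture with weights $\alpha_l$ and $\alpha_j>0$. For every $l$, we have $y_l(\boldsymbol\mu)\le d(\boldsymbol\mu)-D^\star$. Also, $\sum_l\alpha_ly_l(\boldsymbol\mu)=\boldsymbol\mu^T\bar{\mathbf s}\ge0$. It follows that
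$$|y_j(\boldsymbol\mu)|\le\frac{d(\boldsymbol\mu)-D^\star}{\alpha_j},\qquad\text{so}\qquad\langle|y_j(\boldsymbol\mu_k)|\rangle\le C\delta.\tag{11}$$

Given $\boldsymbol\mu_k$, the next iterate has density at least $\kappa\eta^{-c}$ on $\boldsymbol\mu_k+(0,\eta)^c$. Since $\mathbf s^j\ne\mathbf0$, the average of $|y_j|$ over any such cube is at least $\kappa\eta$. Together with (11), this gives
$$\eta\le C\delta.\tag{12}$$

### C. The Frequency of Switches

Let $S=\max_{\mathbf p}\|\mathbf s(\mathbf p)\|_1$. Choose $\gamma>0$ with $\|[-\mathbf s^j]_+\|_2^2\ge4\gamma$ for all $j\in\mathcal J$. Choose $\theta>0$ such that the points of $\mathcal M$ are more than $4\theta$ apart in $\|\cdot\|_\infty$, and
$$\|\mathbf p-\mathbf p^j\|_\infty\le2\theta\quad\Longrightarrow\quad\|\mathbf s(\mathbf p)-\mathbf s^j\|_\infty\le\gamma/S.\tag{13}$$
Let $\varphi_j(\boldsymbol\mu)$ be $2-\|\boldsymbol\pi(\boldsymbol\mu)-\mathbf p^j\|_\infty/\theta$ clipped to $[0,1]$. It is $(L/\theta)$-Lipschitz. Where $0<\varphi_j<1$, the decision is at distance at least $\theta$ from $\mathcal M$, so $\ell\ge\kappa$ by compactness. Lemmas 1 and 3 give
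$$\langle|\varphi_j(\boldsymbol\mu_{k+1})-\varphi_j(\boldsymbol\mu_k)|\rangle\le C\eta L\Delta.\tag{14}$$

There is a constant $\beta>0$ with the following property. Every mixture with nonnegative mean slack and utility at least $D^\star-\beta$ gives mass at least $\beta$ to the open $\theta$-ball around some $\mathbf p^j$ with $j\in\mathcal J$. Otherwise, a weak limit of counterexamples as $\beta\to0$ would be an optimal mixture with no weight on $\mathcal J$.

If $\Delta>\beta$, then (3) holds. If $\Delta\le\beta$, Lemma 1 shows that the property applies to any weak limit point of the time-averaged laws of $\mathbf p_k$. By the portmanteau theorem, some $j\in\mathcal J$ satisfies
$$\langle\mathbb 1\{\varphi_j(\boldsymbol\mu_k)=1\}\rangle\ge\beta.\tag{15}$$

Fix this $j$ and an integer $n\ge1$. We claim that whenever $\varphi_j(\boldsymbol\mu_k)=1$, at least one of the following events occurs:

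1. $\sum_{t<n}|\varphi_j(\boldsymbol\mu_{k+t+1})-\varphi_j(\boldsymbol\mu_{k+t})|\ge1$.
2. $\max_{t\le n}\big\|\sum_{l=k}^{k+t-1}(\hat{\mathbf s}_l-\mathbf s(\mathbf p_l))\big\|_\infty>n\gamma/(2S)$.
3. $|y_j(\boldsymbol\mu_k)|+|y_j(\boldsymbol\mu_{k+n})|\ge n\eta\gamma$.

Suppose that the first two fail. Then $\varphi_j$ stays positive throughout the window. By (13), every partial sum of $\hat{\mathbf s}_l-\mathbf s^j$ in the window has $\ell_\infty$ norm at most $3n\gamma/(2S)$. Unrolling (2) gives, coordinatewise,
$$\boldsymbol\mu_{k+n}=\max\left\{\boldsymbol\mu_k-\eta\sum_{l=k}^{k+n-1}\hat{\mathbf s}_l,\ \max_{1\le t\le n}\Big(-\eta\sum_{l=k+t}^{k+n-1}\hat{\mathbf s}_l\Big)\right\}.$$
Comparing with the same formula for the constant sequence $\mathbf s^j$ yields
$$\big\|\boldsymbol\mu_{k+n}-[\boldsymbol\mu_k-n\eta\mathbf s^j]_+\big\|_\infty\le3n\eta\gamma/S.$$
Moreover,
$$\big([\boldsymbol\mu_k-n\eta\mathbf s^j]_+-\boldsymbol\mu_k\big)^T\mathbf s^j\le-n\eta\|[-\mathbf s^j]_+\|_2^2\le-4n\eta\gamma,$$
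because coordinates with $s^j_i\ge0$ contribute nonpositive terms. Hence $y_j(\boldsymbol\mu_{k+n})-y_j(\boldsymbol\mu_k)\le-n\eta\gamma$, and the third event occurs.

We bound the frequency of the first event by (14), that of the second by Doob's maximal inequality, and that of the third by (11). With (15), this gives a constant $C_1$ such that
$$\beta\le C_1\left(n\eta L\Delta+\frac1n+\frac\delta{n\eta}\right).$$
Take $n=\lceil2C_1(1+\delta/\eta)/\beta\rceil$. Then $C_1n\eta L\Delta\ge\beta/2$, while $n\eta\le C\delta$ by (12). This proves (3).

Finally, $\delta+\kappa/(L\delta)\ge2\sqrt{\kappa/L}$, which gives the bound on $\Delta+\delta$. That bound is trivial when $\delta=\infty$. ∎

## Appendix C: Proof of Theorem 2

A trained policy minimizes $\mathbb E_{p_{\boldsymbol\mu}}\rho$ over $\Pi_L$. Tile $\Omega$ by cubes of side $\eta$ with corners in $\eta\mathbb Z^c$.

**Lemma 4.** *Let $1/L\le\eta\le1$. Let $\mathcal Q$ be a cube of the tiling, and let $\mathbf x$ be the projection of its lowest corner onto $\mathbb R^c_+$. Every trained policy satisfies*
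$$\eta^{-c}\int_{\mathcal Q}\rho([\mathbf z]_+)\,d\mathbf z\le C\left(\eta+\frac{1+\|\mathbf x\|_1}{\eta L}\right).\tag{16}$$

*Proof.* Let $\mathcal I$ be the set of coordinates in which $\mathcal Q$ spans $[-\eta,0]$. Define
$$\mathcal U=\{\boldsymbol\mu\ge\mathbf0:\ \mu_i<\eta\text{ for }i\in\mathcal I,\quad x_i<\mu_i<x_i+\eta\text{ for }i\notin\mathcal I\},$$
$$h(\boldsymbol\mu)=\big[1-L\operatorname{dist}_\infty(\boldsymbol\mu,\mathbb R^c_+\setminus\mathcal U)\big]_+.$$
Let $\mathbf p^\circ$ maximize $\mathcal L(\cdot,\mathbf x)$, and consider the competing policy
$$\tilde\pi_l(\boldsymbol\mu)=\operatorname{median}\{p^\circ_l-h(\boldsymbol\mu),\ \pi^\star_l(\boldsymbol\mu),\ p^\circ_l+h(\boldsymbol\mu)\}.$$
Each component is $L$-Lipschitz and lies between $p^\circ_l$ and $\pi^\star_l$, so $\tilde{\boldsymbol\pi}\in\Pi_L$. The competitor equals $\boldsymbol\pi^\star$ outside $\mathcal U$ and equals $\mathbf p^\circ$ where $h=0$. Its Lagrangian loss is thus at most $C\eta$ where $h=0$, and at most $C(1+\|\mathbf x\|_1)$ on the rest of $\mathcal U$.

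Under $p_{\boldsymbol\mu}$ conditioned on $\mathcal U$, the coordinates are independent, and $w$ varies by a bounded factor on each interval. The event $h>0$ requires some coordinate to be at distance less than $1/L$ from an excluded endpoint of its interval. The atoms at zero do not meet this condition, since $\eta\ge1/L$. The event therefore has conditional probability at most $C/(\eta L)$. By optimality of $\boldsymbol\pi^\star$, the conditional mean $\mathbb E_{p_{\boldsymbol\mu}}[\rho\mid\mathcal U]$ is bounded by the right side of (16).

Finally, each coordinate in $\mathcal I$ is zero with conditional probability at least $w_0$, and each other coordinate has conditional density at least $\kappa/\eta$. Hence the conditional law dominates a constant multiple of the law of $[\mathbf z]_+$ for $\mathbf z$ uniform on $\mathcal Q$. Since $\rho\ge0$, (16) follows. ∎

Sum (16) over all cubes against the upper bound in (9). The Gaussian weights and their first moments are summable over the lattice, so
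$$\mathbb E[\rho(\boldsymbol\mu_{k+1})\mid\boldsymbol\mu_k]\le C\left(\eta+\frac{1+\|\boldsymbol\mu_k\|_1}{\eta L}\right).$$
By (1), there is then a constant $C_2$ with
$$\rho_K\le C_2\left(\eta+\frac{1+\delta_K}{\eta L}\right)+\frac{\rho(\mathbf0)}K.\tag{17}$$
Insert (17) into (8). If $\eta L\ge2C_2$, the finite term containing $\delta_K$ can be absorbed into the left side. Letting $K\to\infty$ gives $\delta\le C(\eta+1/(\eta L))$. Substituting this back into (17) and (8) gives a bound of the same order for $\Delta$. Feasibility follows from Lemma 1. ∎

## Appendix D: Proof of Theorem 3

### A. The Construction

The network has $c$ independent cells. Cell $i$ has one decision $p_i\in[0,1]$, a utility $u_i(p_i)$, and a slack $s_i(p_i)$. The total utility is $\sum_iu_i$, and the slacks are observed with independent standard Gaussian errors.

In the first cell, $s_1$ is piecewise linear through the points $(0,-1)$, $(\frac12,1)$, and $(1,0)$, and
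$$u_1=-\tfrac12s_1-W,\qquad W(p)=\operatorname{dist}\big(p,\{0,\tfrac12,1\}\big).$$
One can think of two users with rates $1+2u_1$ and $1+s_1$, where the second requires rate one. The settings $0$, $\frac12$, and $1$ serve the first user, serve the second user, and split the band equally. All other settings waste sum-rate. The Lagrangian is $(\mu_1-\frac12)s_1-W$, and the dual function is $|\mu_1-\frac12|$.

Every other cell is a single link that minimizes power under a rate constraint:
$$u_i(p)=-p,\qquad s_i(p)=\ln(1+p)-\ln\tfrac32.$$
Its Lagrangian maximizer is $\mu_i-1$ clipped to $[0,1]$, and $\mu_i^\star=\frac32$.

The decision $(\frac12,1,\dots,1)$ is strictly feasible. The decision $(1,\frac12,\dots,\frac12)$ has zero slack and maximizes $\mathcal L(\cdot,\boldsymbol\mu^\star)$, so $P^\star=D^\star$.

### B. The Trained Policy

Consider the first cell alone. Let $\pi$ be $L$-Lipschitz on $\mathbb R_+$, and put $y=s_1\circ\pi$, which is $4L$-Lipschitz. The loss at multiplier $t$ is
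$$W(\pi(t))+\big|t-\tfrac12\big|\,\big|y(t)-\operatorname{sgn}(t-\tfrac12)\big|.\tag{18}$$
Let $\tilde\pi$ be the ramp that rises from $0$ to $\frac12$ with slope $L$, positioned so that $\tilde y=s_1\circ\tilde\pi$ agrees with $y$ at $t=\frac12$. Since $L\ge2$, the rise takes place inside $[\frac14,\frac34]$. Write $\min_{[0,1]}y=-1+\alpha$ and $\max_{[0,1]}y=1-\alpha'$.

The second term of (18) is pointwise no larger for $\tilde\pi$ than for $\pi$. On $[0,\frac14]\cup[\frac34,1]$ alone, its expectation decreases by at least $3\bar w(\alpha+\alpha')/32$.

For $\tilde\pi$, the first term has expectation $\bar w/(16L)$. For $\pi$, its expectation is at least $\bar w(1-\alpha-\alpha')/(16L)$. This is trivial if $\alpha+\alpha'\ge1$. Otherwise, on $[0,1]$ the policy $\pi$ sweeps the interval $[\alpha/4,\frac12-\alpha'/4]$ at speed at most $L$, so the expectation is at least
$$\frac{\bar w}L\int_{\alpha/4}^{1/2-\alpha'/4}W(p)\,dp=\frac{\bar w}L\left(\frac1{16}-\frac{\alpha^2+\alpha'^2}{32}\right).$$

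Since $3/32>1/(16L)$, an optimal $\pi$ has $\alpha=\alpha'=0$. It must then have $y=\tilde y$ everywhere, and continuity gives $\pi=\tilde\pi$. Among ramps, the expected second term is proportional to $(1+y(\frac12))^3+(1-y(\frac12))^3$, which is minimized only at $y(\frac12)=0$.

In the full problem, the loss is a sum over cells, and the training coordinates are independent. Fixing all multipliers except $\mu_i$ reduces the $i$th term to its one-dimensional problem. By continuity and full support, the unique trained policy is
$$\pi_1^\star=\operatorname{clip}_{[0,1/2]}\big(\tfrac14+L(\mu_1-\tfrac12)\big),\qquad\pi_i^\star=\operatorname{clip}_{[0,1]}(\mu_i-1),\quad i\ge2.$$
It differs from the Lagrangian maximizer only when $|\mu_1-\frac12|<1/(4L)$. Integrating over this interval gives $\epsilon=\bar w/(16L)$.

### C. The Loss During Execution

The cells evolve independently. Let $\Delta^{(i)}$ and $\delta^{(i)}$ be the gaps of cell $i$.

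*The first cell.* The trained policy uses only decisions in $[0,\frac12]$. Restricted to this interval, the cell has the same dual function, with minimum $0$ and two Lagrangian maximizers at $\mu_1^\star=\frac12$. Its best feasible decision has utility $-\frac14$. The restricted problem therefore requires time sharing, and Theorem 1 applies after rescaling the decision by two.

For the trained ramp,
$$\big|\mu_1-\tfrac12\big|\le\big(\mu_1-\tfrac12\big)s_1(\pi_1^\star)+\frac1{4L}.$$
Thus (7) gives $\delta^{(1)}\le\eta V/2+1/(4L)$. By Theorem 1,
$$\Delta^{(1)}\ge\kappa\min\{1,1/(\eta L)\}.\tag{19}$$

*The other cells.* Their policies are exact, so $\delta^{(i)}<\infty$ by (8). Put $x_k=\mu_{i,k}-\frac32$ and $\psi(x)=\min\{x^2,\frac14\}$. Then $\psi(x_k)=(p_{i,k}-\frac12)^2$. The Lagrangian at $\mu_i^\star$ has second derivative at most $-\frac38$, so Lemma 1 gives $\Delta^{(i)}\ge\frac3{16}\langle\psi(x_k)\rangle$.

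The projection in (2) does not change $\psi$. Hence, given $x_k=x$, we have $\psi(x_{k+1})=\psi(x')$, where $x'=x-\eta s_i-\eta\xi$, the variable $\xi$ is standard Gaussian, and $|s_i|\le\min\{|x|,\frac12\}$. We claim that, for some absolute constant $\eta_0\in(0,1]$ and all $\eta\le\eta_0$,
$$\mathbb E\psi(x')-\psi(x)\ge\tfrac12\eta^2-48\eta\,\psi(x).\tag{20}$$
If $|x|\le\frac14$, then $\mathbb Ex'^2\ge(1-2\eta)x^2+\eta^2$, and truncation at $\frac14$ loses $o(\eta^2)$ uniformly in $x$. If $|x|>\frac14$, then the left side of (20) is at least $-2\eta$ because $\psi$ is 1-Lipschitz, while $\psi(x)\ge\frac1{16}$. This proves the claim.

Since $\psi$ is bounded, telescoping (20) gives $\langle\psi(x_k)\rangle\ge\eta/96$. For $\eta>\eta_0$, we have $\Pr[|x'|\ge\eta_0/2]\ge\frac12$ for every $x$. In both cases,
$$\Delta^{(i)}\ge\kappa\min\{1,\eta\}.\tag{21}$$

By Lemma 1, the average loss of every cell has a nonnegative lower limit, so $\Delta\ge\max_i\Delta^{(i)}$. Combining (19) and (21) proves the lower bound in (6). The upper bound follows from Theorem 2 when $C/L\le\eta\le1$, and from boundedness of $u$ otherwise. ∎

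**Remark 3.** The failure at small step sizes does not depend on noise. With exact observations and $\eta\le1/(4L)$, the first multiplier increases to $\frac12$, its decision converges to $\frac14$, and the cell loses $\frac14$ however large $L$ is. The square root does depend on noise. With exact observations, $1/\eta$ an odd integer, and $\eta\ge1/(2L)$, that multiplier eventually alternates between $\frac12\pm\frac\eta2$ and avoids the interior of the ramp. The cell then has $\Delta=0$ and $\delta=\eta/2$, so Assumption 2 cannot be omitted from Theorem 1.
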